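# A Short Convergence Proof for the Minimal Norm Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal norm gradient method of Beck and Sabach minimizes a differentiable strongly convex function over the optimal set of a smooth convex problem. We give a short, self-contained proof that its iterates converge to the solution and that the best function value converges at the rate $O(1/\sqrt{k})$, with both constant and backtracking stepsizes. Both results follow from one estimate, and the only tools are first order inequalities and compactness. The rate is proved at the feasible points computed by the method, with the constant that the original proof produces. The originally printed bound has a different constant and stepsize index. We show that it holds for all large $k$, but can fail at $k=1$.

## 1 Introduction

### 1.1 Problem Formulation

We study the pair of problems

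$$
\text{(P):}\quad \min\{f(\mathbf x):\mathbf x\in X\},\qquad\qquad \text{(MNP):}\quad \min\{\omega(\mathbf x):\mathbf x\in X^*\},
$$

where $X^*$ is the optimal set of (P). The standing assumptions are those of [2]:

- The set $X\subseteq\mathbb R^d$ is closed and convex, and $X^*\neq\emptyset$. We write $f^*$ for the optimal value of (P).
- The function $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, where $L>0$.
- The function $\omega:\mathbb R^d\to\mathbb R$ is continuously differentiable and $\sigma$-strongly convex, where $\sigma>0$. Its unconstrained minimizer is $\mathbf a$, and it is normalized by $\omega(\mathbf a)=0$.

Let $\mathbf x^*$ be the unique solution of (MNP), and put

$$
R=\sqrt{2\omega(\mathbf x^*)/\sigma}.
$$

Then $R\ge\|\mathbf a-\mathbf x^*\|$, with equality in the *Euclidean setting* $\omega=\frac\sigma2\|\cdot-\mathbf a\|^2$.

The main result of Beck and Sabach [2] has two parts: their method converges to $\mathbf x^*$ (Theorem 4.1 there), and the best value of $f$ converges at the rate $O(1/\sqrt k)$ (Theorem 4.2 there). We prove the first part exactly as stated.

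The second part needs a correction, because its printed form is false in general. The constant must contain $R^2$, as it does at the end of the original proof, rather than $\|\mathbf a-\mathbf x^*\|^2$. Under backtracking, a stepsize index must also be shifted by one. We prove the corrected statement in full generality. For a constant stepsize in the Euclidean setting, it coincides with the printed one.

### 1.2 Earlier Proofs

The method belongs to the family of outer approximation schemes that began with Haugazeau [9] and was developed in [1, 7]; see also [8, Proposition 2.5] and [10, Theorem 3.1]. These general results yield convergence once the cuts are known to be valid and the cluster points are known to lie in $X^*$. They do not estimate the values of $f$. The only proof of the whole result known to us is the one in [2]. We shorten it in four ways.

- **The cuts.** For known $L$, the proof in [2] combines cocoercivity of $\nabla f$ with firm nonexpansiveness of the projection to establish cocoercivity of the gradient mapping. We instead add two instances of one elementary inequality. This covers the constrained and the unconstrained cut.
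- **The function values.** The inequality that validates the backtracking cut already bounds the error in $f$. No separate computation is needed for the rate.
- **The steps.** One use of strong convexity bounds both the steps and the distance to $\mathbf x^*$. The Bregman three point identity is not needed.
- **The limit.** Cluster points are identified by their values of $f$ and $\omega$. This removes the monotonicity of the gradient mapping's norm in its parameter, the continuity of that mapping, the description of its zeros, and the limit passage in a variational inequality.

Our contribution is this shorter route, and its individual ingredients have precedents. The induction in Lemma 3.1, the telescoping of squared steps and the comparison of outer values at a cluster point are standard for Haugazeau's method, and the first two appear in [2]. Ben-Tal and Nemirovski [4] count the steps of a level method by the same telescoping. Lemma 2.1(i) is the usual projected gradient estimate [11], [3, Lemma 2.3]. Inequality (2.7) follows from a known three point inequality, which is derived from cocoercivity in [13, Lemma B.1]. Our direct derivation adapts the shifted-point argument found in textbook proofs of cocoercivity, such as the one in [6].

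### 1.3 Paper Layout

Section 2 derives the cuts, Section 3 describes the method, and Section 4 proves convergence and the rate. Section 5, which is not needed for the proof, examines the printed form of the rate.

## 2 Mathematical Toolbox

### 2.1 First Order Inequalities

We use three textbook facts [5, 11]. First, if $\mathbf z$ minimizes a differentiable function $\varphi$ over a convex set $S$, then

$$
\langle\nabla\varphi(\mathbf z),\mathbf u-\mathbf z\rangle\ge0\quad\text{for all }\mathbf u\in S. \tag{2.1}
$$

Second, strong convexity gives, for all $\mathbf x,\mathbf z$,

$$
\omega(\mathbf z)\ge\omega(\mathbf x)+\langle\nabla\omega(\mathbf x),\mathbf z-\mathbf x\rangle+\frac\sigma2\|\mathbf z-\mathbf x\|^2. \tag{2.2}
$$

Third, for all $\mathbf x,\mathbf p$,

$$
0\le f(\mathbf p)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf p-\mathbf x\rangle\le\frac L2\|\mathbf p-\mathbf x\|^2. \tag{2.3}
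$$

The lower bound is convexity. The upper bound holds because the middle expression equals $\int_0^1\langle\nabla f(\mathbf x+t(\mathbf p-\mathbf x))-\nabla f(\mathbf x),\mathbf p-\mathbf x\rangle\,dt$. Subtracting the lower bound at $\mathbf q$ from the upper bound at $\mathbf p$ gives

$$
f(\mathbf p)-f(\mathbf q)\le\langle\nabla f(\mathbf x),\mathbf p-\mathbf q\rangle+\frac L2\|\mathbf p-\mathbf x\|^2\quad\text{for all }\mathbf x,\mathbf p,\mathbf q. \tag{2.4}
$$

### 2.2 Cutting Planes

For $M>0$, let $T_M(\mathbf x)=P_X\left(\mathbf x-\frac1M\nabla f(\mathbf x)\right)$, where $P_X$ is the orthogonal projection onto $X$. We say that $M$ is *acceptable at* $\mathbf x$ if $\mathbf y=T_M(\mathbf x)$ satisfies

$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac M2\|\mathbf y-\mathbf x\|^2. \tag{2.5}
$$

By (2.3), every $M\ge L$ is acceptable at every point.

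**Lemma 2.1.** *Let $\mathbf x\in\mathbb R^d$, $\mathbf z\in X^*$ and $M>0$. Put $\mathbf y=T_M(\mathbf x)$ and $\mathbf g=M(\mathbf x-\mathbf y)$.*

*(i) If $M$ is acceptable at $\mathbf x$, then $\langle\mathbf g,\mathbf x-\mathbf z\rangle\ge\frac1{2M}\|\mathbf g\|^2+f(\mathbf y)-f^*$.*

*(ii) If $M=L$, then $\langle\mathbf g,\mathbf x-\mathbf z\rangle\ge\frac3{4L}\|\mathbf g\|^2$. When $X=\mathbb R^d$, the factor $\frac34$ can be replaced by $1$.*

*Proof.* Condition (2.1) for the projection defining $\mathbf y$ reads $\langle\nabla f(\mathbf x)-\mathbf g,\mathbf z-\mathbf y\rangle\ge0$, that is,

$$
\langle\mathbf g,\mathbf x-\mathbf z\rangle\ge\frac1M\|\mathbf g\|^2+\langle\nabla f(\mathbf x),\mathbf y-\mathbf z\rangle. \tag{2.6}
$$

**(i).** Subtract $f^*\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle$ from (2.5). This shows that the last term of (2.6) is at least $f(\mathbf y)-f^*-\frac1{2M}\|\mathbf g\|^2$.

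**(ii).** Given $\mathbf u\in X$, set $\mathbf h=\frac12(\mathbf x-\mathbf u)$, $\mathbf p=\mathbf x-\mathbf h$ and $\mathbf q=\mathbf z+\mathbf h$, so that $\mathbf p-\mathbf q=\mathbf u-\mathbf z$. Apply (2.4) once at $\mathbf x$ and once at $\mathbf z$:

$$
\begin{aligned}
f(\mathbf p)-f(\mathbf q)&\le\langle\nabla f(\mathbf x),\mathbf u-\mathbf z\rangle+\tfrac L2\|\mathbf h\|^2,\\
f(\mathbf q)-f(\mathbf p)&\le\langle\nabla f(\mathbf z),\mathbf z-\mathbf u\rangle+\tfrac L2\|\mathbf h\|^2.
\end{aligned}
$$

The second inner product is nonpositive by (2.1), so adding the two lines gives

$$
\langle\nabla f(\mathbf x),\mathbf u-\mathbf z\rangle\ge-\frac L4\|\mathbf x-\mathbf u\|^2. \tag{2.7}
$$

For the first claim, take $\mathbf u=\mathbf y$ and use (2.6). If $X=\mathbb R^d$, then $\mathbf g=\nabla f(\mathbf x)$, and (2.7) with $\mathbf u=\mathbf x-\frac2L\mathbf g$ is the second claim. □

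## 3 The Minimal Norm Gradient Algorithm

The method of [2] uses one of two stepsize rules.

- **Constant.** Set $L_k=L$ for all $k\ge0$ and $\eta=1$. Set $\beta=1$ if $X=\mathbb R^d$, and $\beta=\frac43$ otherwise.
- **Backtracking.** Fix $L_0>0$ and $\eta>1$, and set $\beta=2$. Let $L_{k+1}$ be the first of $L_k,\eta L_k,\eta^2L_k,\dots$ that is acceptable at $\mathbf x_k$.

> **The Minimal Norm Gradient Method**
>
> **Initialization:** $\mathbf x_0=\mathbf a$.
>
> **General step** ($k=0,1,\dots$): Choose $L_{k+1}$ and compute
>
> $$
> \begin{aligned}
> \mathbf y_k&=T_{L_{k+1}}(\mathbf x_k),\qquad \mathbf g_k=L_{k+1}(\mathbf x_k-\mathbf y_k),\\
> Q^{k+1}&=\left\{\mathbf z:\langle\mathbf g_k,\mathbf x_k-\mathbf z\rangle\ge\tfrac1{\beta L_{k+1}}\|\mathbf g_k\|^2\right\},\\
> W^{k+1}&=\left\{\mathbf z:\langle\nabla\omega(\mathbf x_k),\mathbf z-\mathbf x_k\rangle\ge0\right\},\\
> \mathbf x_{k+1}&=\operatorname{argmin}\left\{\omega(\mathbf z):\mathbf z\in Q^{k+1}\cap W^{k+1}\right\}.
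> \end{aligned}
> $$

Only values below $L$ can be rejected. Hence, under either rule, $L_{k+1}$ is acceptable at $\mathbf x_k$ and

$$
L_0\le L_k\le\bar L:=\max\{L_0,\eta L\}.
$$

The bound (3.5) in [2] presupposes $L_0\le\eta L$, in which case $\bar L=\eta L$.

**Lemma 3.1.** *The method is well defined, and $X^*\subseteq Q^{k+1}\cap W^{k+1}$ for all $k\ge0$.*

*Proof.* Suppose that $\mathbf x_k$ minimizes $\omega$ over a convex set containing $X^*$, as $\mathbf x_0$ does over $\mathbb R^d$. Then $X^*\subseteq W^{k+1}$ by (2.1), and $X^*\subseteq Q^{k+1}$ by Lemma 2.1. So $\omega$ has a unique minimizer $\mathbf x_{k+1}$ over the nonempty closed convex set $Q^{k+1}\cap W^{k+1}$, and the induction continues. □

## 4 Convergence Analysis

Throughout this section, either stepsize rule may be used. Both theorems are read off from the following estimate.

**Lemma 4.1.** *For every $k\ge0$,*

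$$
\omega(\mathbf x_k)\le\omega(\mathbf x^*),\qquad\|\mathbf x_k-\mathbf x^*\|\le R,\qquad0\le f(\mathbf y_k)-f^*\le R\|\mathbf g_k\|. \tag{4.1}
$$

*Moreover,*

$$
\sum_{k=0}^\infty\|\mathbf g_k\|^2\le(\beta\bar LR)^2. \tag{4.2}
$$

*Proof.* By (2.2), every $\mathbf z\in W^{k+1}$ satisfies

$$
\frac\sigma2\|\mathbf z-\mathbf x_k\|^2\le\omega(\mathbf z)-\omega(\mathbf x_k).
$$

Take $\mathbf z=\mathbf x^*$. Since $\omega\ge0$, this gives the first two claims in (4.1). The third follows from $\mathbf y_k\in X$ and Lemma 2.1(i), which gives $f(\mathbf y_k)-f^*\le\langle\mathbf g_k,\mathbf x_k-\mathbf x^*\rangle$.

Now take $\mathbf z=\mathbf x_{k+1}$ and telescope to obtain $\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|^2\le R^2$. Since $\mathbf x_{k+1}\in Q^{k+1}$, the Cauchy–Schwarz inequality gives $\|\mathbf g_k\|\le\beta\bar L\|\mathbf x_{k+1}-\mathbf x_k\|$, and (4.2) follows. □

In the next statement, $D_\omega(\mathbf u,\mathbf v)=\omega(\mathbf u)-\omega(\mathbf v)-\langle\nabla\omega(\mathbf v),\mathbf u-\mathbf v\rangle$.

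**Theorem 4.1 (Sequence Convergence).**

*(i) The sequence $\{\mathbf x_k\}$ is bounded.*

*(ii) $D_\omega(\mathbf x_k,\mathbf x_{k-1})+D_\omega(\mathbf x_{k-1},\mathbf a)\le D_\omega(\mathbf x_k,\mathbf a)$ for all $k\ge1$.*

*(iii) $\mathbf x_k\to\mathbf x^*$.*

*Proof.* Part (i) is contained in (4.1). Since $D_\omega(\cdot,\mathbf a)=\omega$, part (ii) merely restates $\mathbf x_k\in W^k$.

For (iii), note that $\mathbf g_k\to\mathbf 0$ by (4.2). Hence $\|\mathbf x_k-\mathbf y_k\|\le\|\mathbf g_k\|/L_0\to0$, and $f(\mathbf y_k)\to f^*$ by (4.1). Any cluster point $\mathbf w$ of $\{\mathbf x_k\}$ therefore lies in $X$ and satisfies $f(\mathbf w)=f^*$ and $\omega(\mathbf w)\le\omega(\mathbf x^*)$. Thus $\mathbf w=\mathbf x^*$, and the bounded sequence $\{\mathbf x_k\}$ converges to this point. □

**Theorem 4.2 (Rate of Convergence).** *For every $k\ge1$,*

$$
\min_{1\le n\le k}f\left(T_{L_{n+1}}(\mathbf x_n)\right)-f^*\le\frac{\beta\bar LR^2}{\sqrt k}.
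$$

*If $X=\mathbb R^d$, the same bound holds for $\min_{1\le n\le k}f(\mathbf x_n)-f^*$.*

*Proof.* By (4.2), some $n\in\{1,\dots,k\}$ has $\|\mathbf g_n\|\le\beta\bar LR/\sqrt k$. Apply (4.1) at this index. If $X=\mathbb R^d$, then $\mathbf g_n=\nabla f(\mathbf x_n)$, and convexity gives $f(\mathbf x_n)-f^*\le\langle\mathbf g_n,\mathbf x_n-\mathbf x^*\rangle\le R\|\mathbf g_n\|$ as well. □

## 5 The Printed Rate: Scope and Examples

### 5.1 When the Printed Bound Holds

Theorem 4.2 of [2] asserts, for all $k\ge1$, that

$$
\min_{1\le n\le k}f\left(T_{L_n}(\mathbf x_n)\right)-f^*\le\frac{\beta\eta L\|\mathbf a-\mathbf x^*\|^2}{\sqrt k}, \tag{5.1}
$$

together with the same bound for $f(\mathbf x_n)$ when $X=\mathbb R^d$. For a constant stepsize in the Euclidean setting, this is exactly our Theorem 4.2. In general, the following holds.

**Corollary 5.1.** *Under either stepsize rule, both printed bounds hold for all sufficiently large $k$.*

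*Proof.* The sequence $\{L_n\}$ is eventually constant, since it is bounded and every change multiplies it by at least $\eta>1$. Hence $T_{L_n}(\mathbf x_n)=\mathbf y_n$ for large $n$. By (4.2),

$$
\min_{k/2<n\le k}\|\mathbf g_n\|^2\le\frac2k\sum_{n>k/2}\|\mathbf g_n\|^2=o(1/k).
$$

Arguing as in Theorem 4.2, the left-hand sides of both bounds are $o(1/\sqrt k)$. This suffices if $\mathbf a\ne\mathbf x^*$. If $\mathbf a=\mathbf x^*$, then $R=0$, and $f(\mathbf x_n)=f(\mathbf y_n)=f^*$ for all $n$ by (4.1). □

### 5.2 Two Counterexamples

The next examples show that each of the two corrections is needed. In both, $X=\mathbb R^2$, $\mathbf a=\mathbf 0$, $f^*=0$ and $k=1$.

**Example 1 (the constant).** Use the constant stepsize rule with

$$
f(u,v)=\tfrac14(u-2)^2+\tfrac12(v-9)^2,\qquad\omega(u,v)=\tfrac12(u^2+81v^2).
$$

Here $L=\beta=\eta=1$ and $\mathbf x^*=(2,9)$, so the right-hand side of (5.1) is $85$. We have $W^1=\mathbb R^2$ and $Q^1=\{(u,v):u+9v\ge82\}$. Hence $\mathbf x_1=(41,\frac{41}9)$ and $T_1(\mathbf x_1)=(\frac{43}2,9)$, which gives

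$$
f(\mathbf x_1)>f(T_1(\mathbf x_1))=\frac{1521}{16}>85.
$$

Both printed bounds fail, and so does the restatement in [12, Proposition 4].

**Example 2 (the index).** Use backtracking with $L_0=2$ and any fixed $\eta>1$. For $m\ge2$, let

$$
f(u,v)=\tfrac12(u-m^3)^2+\tfrac{m^2}2(v-1)^2,\qquad\omega(u,v)=\tfrac12(u^2+v^2).
$$

Then $L=m^2$ and $\nabla f(\mathbf 0)=-m^2(m,1)$. The curvature of $f$ in this direction is $2m^2/(m^2+1)<2$, so $L_1=2$ and $\mathbf x_1=\frac14(m^3,m^2)$. The second coordinate alone gives

$$
f(T_{L_1}(\mathbf x_1))\ge\frac{m^2}2\left(\frac{m^2}2-1\right)^2\left(\frac{m^2}4-1\right)^2.
$$

This grows like $m^{10}/128$, while the right-hand side of (5.1) is $2\eta m^2(m^6+1)$. So (5.1) fails for large $m$, even in the Euclidean setting. The reason is that $L_1$ was tested at $\mathbf x_0$, not at $\mathbf x_1$.
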